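# Order rigidity of the belief space on frames of three or more elements

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional subspace of a belief function is the set of states that can be reached from it by Dempster's rule. We ask how much of the theory of evidence survives if one remembers only which states can be reached from which. On a binary frame the numerical scale of belief is lost. On a finite frame with at least three elements we prove a rigidity theorem. Consider a map from a connected open subset of the interior of the belief space into the same belief space. If it preserves reachability in both directions, then it is a relabelling of the frame followed by the combination and retraction of fixed pieces of evidence. Neither continuity nor surjectivity is assumed. For such frames we deduce that relabellings are the only automorphisms of the inclusion order of conditional subspaces, and the only automorphisms of Dempster's rule. We also deduce that no other commutative, associative and cancellative operation on non-dogmatic belief functions has the same reachability relation.

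**Index Terms**

Theory of evidence, belief space, Dempster's rule, conditional subspace, order embedding, canonical decomposition, automorphism.

## I. Introduction

In the theory of evidence of Dempster [8] and Shafer [17], a state of knowledge is a *belief function* (b.f.), and it changes by combination with new evidence. Cuzzolin [3] gave both notions a geometric form. Belief functions fill a simplex $\mathcal B$, the *belief space*. The combinations of a given $b$ with all other b.f.s fill a polytope $\langle b\rangle$, its *conditional subspace*, which he describes as the possible "future" of $b$.

This description suggests a converse question. The futures are built from masses, convex combinations and Dempster's rule. *Can those ingredients be recovered from the futures alone?* The relation $b'\in\langle b\rangle$ says only that some evidence would lead from $b$ to $b'$. One might expect so qualitative a relation to tolerate many changes of numerical scale, and on a binary frame it does.

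We show that on a finite frame with at least three elements it tolerates none. Suppose a map $F$ into $\mathcal B$ satisfies

$$b'\in\langle b\rangle\iff F(b')\in\langle F(b)\rangle$$

on a connected open subset of the interior of $\mathcal B$, however small. Then

$$c_1\oplus F(b)=c_2\oplus\sigma b$$

on that set, for a permutation $\sigma$ of the frame and two fixed non-dogmatic b.f.s $c_1,c_2$. One consequence is that the position of $\langle b\rangle$ in the abstract inclusion order of conditional subspaces determines all the masses of a non-dogmatic $b$, up to relabelling.

The relation itself is well known. It is the normalized form of the Dempsterian specialization of Klawonn and Smets [13], which Denœux [9] compares with other informational orderings. Klawonn and Smets characterize Dempster updates among specialization matrices, so that linearity in the masses is assumed. Here the map is arbitrary. On the algebraic side, Hájek and Valdés [11] studied Dempster's semigroup on a binary frame. Daniel [6] classified its automorphisms and later began the study of the ternary case [7]. The permutation symmetry of the belief space is noted in [4]. We know of no earlier determination, beyond the binary frame, of the automorphisms of either the order or the rule.

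The closest analogues lie in other fields. By the theorem of Alexandrov [1] and Zeeman [19], the causal order of Minkowski space determines its affine structure in dimension at least three, but not in dimension two. Alexandrov's school also treated automorphisms of more general translation-invariant orders by passing to tangent cones (see [10]), an idea we use in Section V. Mori and Šemrl [16] proved that order embeddings of domains of Hermitian matrices are automatically continuous, and we follow their plan of establishing continuity first. The Minkowski and matrix orders come from convex cones and so admit dilations. In the coordinates in which Dempster's rule is addition, our futures are not cones, and this removes the freedom of scale.

After recalling the necessary notions (Section II), we introduce coordinates and compare the binary frame with larger ones (Section III). In Section IV we use the polyhedral shape of futures to prove that order embeddings are continuous. Section V classifies them locally, and Section VI treats the boundary of the belief space. Applications to Dempster's rule follow in Section VII.

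## II. The theory of evidence

### A. Belief functions and Dempster's rule

Throughout, $\Theta$ is a finite frame with $n\ge2$ elements, $\mathcal N$ is the family of its non-empty proper subsets, and $d=|\mathcal N|=2^n-2$. In subscripts and arguments we write $i$ for $\{i\}$.

*Definition 1:* A belief function $b$ is specified by masses $m_b(A)\ge0$, for $\emptyset\ne A\subseteq\Theta$, with sum 1. The sets of positive mass are its *focal elements*, and their union is its *core* $\mathcal C_b$. It is *non-dogmatic* if $m_b(\Theta)>0$, and *Bayesian* if all its focal elements are singletons.

The belief space $\mathcal B$ is a $d$-dimensional simplex. Its vertex $b_A$ gives mass 1 to $A$, and $b_\Theta$ is the *vacuous* b.f. Its interior $\mathcal B^\circ$ consists of the b.f.s with all masses positive. A permutation $\sigma$ of $\Theta$ acts by $m_{\sigma b}(\sigma A)=m_b(A)$.

For a real function $f$ on the non-empty subsets of $\Theta$, put

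$$\mu_A(f)=\sum_{C\supseteq A}(-1)^{|C\setminus A|}f(C).$$

Möbius inversion gives

$$f(C)=\sum_{A\supseteq C}\mu_A(f),\qquad \mu_A(fh)=\sum_{B\cap C=A}\mu_B(f)\,\mu_C(h).\tag{1}$$

The *commonality function* $q_b$ is defined by $\mu_A(q_b)=m_b(A)$.

*Definition 2:* The *Dempster sum* $b\oplus b'$ is the b.f. whose commonality function is proportional to $q_bq_{b'}$. It exists when this product is not identically zero.

### B. Conditional subspaces

*Definition 3:* The *conditional subspace* $\langle b\rangle$ is the set of all existing sums $b\oplus a$ with $a\in\mathcal B$. We write $b\preceq b'$ if $b'\in\langle b\rangle$, or equivalently if $\langle b'\rangle\subseteq\langle b\rangle$. A map $F$ is an *order embedding* if

$$b\preceq b'\iff F(b)\preceq F(b')$$

for all $b,b'$ in its domain.

By [3, Corollary 5], $\langle b\rangle$ is the convex hull of the points $b\oplus b_A$ with $\emptyset\ne A\subseteq\mathcal C_b$. It is therefore closed, and it is cut out by a number of affine inequalities bounded in terms of $n$.

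Permutations are order embeddings. If $c$ is non-dogmatic then $q_c>0$, so $b\mapsto c\oplus b$ is an injective order embedding of $\mathcal B$ onto $\langle c\rangle$.

Distinct b.f.s can have the same future. Join two elements of $\mathcal C_b$ when they lie in a common focal element, and call the connected components of this graph the *components* of $b$. We say that $b$ is *connected* if it has just one. Every non-dogmatic b.f. is connected.

*Proposition 1:* We have $\langle b\rangle=\langle b'\rangle$ iff $b'$ arises from $b$ by multiplying the masses (equivalently, the commonalities) within each component by a positive constant. In particular, a connected b.f. is determined by its conditional subspace.

*Proof:* Let $b'=b\oplus a$ and $b=b'\oplus a'$. Then $q_aq_{a'}$ is a positive constant on $\{C:q_b(C)>0\}$. Both factors are non-increasing under inclusion, so $q_a(C)=q_a(i)$ whenever $i\in C$ and $q_b(C)>0$. Hence $q_{b'}/q_b$ is constant within each component.

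Conversely, any such reweighting, and its inverse, is obtained by combining with a b.f. whose focal elements are the components. ■

## III. The order of the belief space

### A. Coordinates

Let $G$ be the group, under pointwise multiplication, of positive functions $x$ on the non-empty subsets of $\Theta$ with $x(\Theta)=1$. We regard $G$ as the positive orthant of $\mathbb R^d$. Put

$$S=\{x\in G:\mu_A(x)\ge0\ \text{ for all }A\in\mathcal N\}.$$

The homeomorphism $b\mapsto q_b/m_b(\Theta)$ identifies the non-dogmatic b.f.s with $S$. It identifies $\mathcal B^\circ$ with the interior $S^\circ$, the vacuous b.f. with $1$, and $\oplus$ with multiplication. We use this identification freely.

The order extends to $G$. Write $x\preceq y$ if $y/x\in S$, and $x\ll y$ if $y/x\in S^\circ$. The first relation is closed and the second is open. Both are preserved by multiplication and reversed by inversion. Equation (1) gives two further properties:

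- If $x\preceq y$, then $x(C)\le y(C)$ for all $C$. Thus $\preceq$ is a partial order on $G$.
- If $x\preceq y\ll z$ or $x\ll y\preceq z$, then $x\ll z$.

The *future* $xS$ of $x$ is a simplicial cone in $\mathbb R^d$ with apex $x$. It is bounded by the hyperplanes

$$H_A(x)=\{y\in\mathbb R^d:\mu_A(y/x)=0\},\qquad A\in\mathcal N.$$

Its open facets are

$$\Phi_A(x)=\{y\in H_A(x):\mu_B(y/x)>0\text{ for all }B\ne A\},$$

and each has $x$ in its closure. The equation of $H_A(x)$ involves exactly the variables $y(C)$ with $A\subseteq C\ne\Theta$, and its constant term is $\pm1$. Therefore

$$H_A(x)=H_{A'}(x')\iff A=A'\ \text{ and }\ x(C)=x'(C)\text{ for all }C\supseteq A.\tag{2}$$

A second system of coordinates comes from the canonical decomposition [17], [18]. For $A\in\mathcal N$ and $t\in\mathbb R$, let $s_A(t)\in G$ equal $e^t$ on subsets of $A$ and $1$ elsewhere. Its Möbius coefficients are $\mu_\Theta=1$, $\mu_A=e^t-1$, and zero otherwise. For $t\ge0$ it is the simple support function with mass $1-e^{-t}$ on $A$. Every $x\in G$ factors uniquely as

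$$x=\prod_{A\in\mathcal N}s_A(w_A(x)),\qquad w_A(x)=\mu_A(\log x).$$

We call the numbers $w_A(x)$ the *weights* of $x$. Let $g$ be the element with all weights equal to 1. Then $1\ll g^t$ for every $t>0$.

### B. Example: the binary frame

Let $\Theta=\{1,2\}$. In weight coordinates $S$ is the quadrant $[0,\infty)^2$, and $\preceq$ is the coordinatewise order. The remaining b.f.s are Bayesian, and each of them lies in the future of every point of $S$.

Apply arbitrary increasing bijections of $[0,\infty)$ to the two weights, and fix the Bayesian b.f.s. The result is a bijective order embedding of $\mathcal B$. On a binary frame, then, the futures determine neither the masses nor the convex structure.

### C. What a third element adds

Call $(A,B,C)$ a *meet triple* if $A,B,C$ are distinct members of $\mathcal N$ and $C=A\cap B$. Meet triples exist exactly when $n\ge3$.

*Lemma 1:* Let $A,B,C\in\mathcal N$ be distinct, and let $\alpha,\beta,\gamma>0$. Then $s_A(\alpha)s_B(\beta)s_C(-\gamma)\in S$ iff $(A,B,C)$ is a meet triple and

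$$\gamma\le\phi(\alpha,\beta):=-\log\big(1-(1-e^{-\alpha})(1-e^{-\beta})\big).\tag{3}$$

*Proof:* Put $z=s_A(\alpha)s_B(\beta)$. By (1),

$$\mu_C\big(z\,s_C(-\gamma)\big)=\mu_C(z)-(1-e^{-\gamma})z(C).$$

If $C\ne A\cap B$, then $\mu_C(z)=0$ and this number is negative. If $C=A\cap B$, it equals

$$(e^\alpha-1)(e^\beta-1)-(1-e^{-\gamma})e^{\alpha+\beta},$$

which is non-negative iff (3) holds. In this case $C$ lies in every focal element of $z$, so the other Möbius coefficients are those of $z$. ■

In words, after evidence of degree $a$ for $A$ and of degree $a'$ for $B$, one can retract evidence for $A\cap B$ of degree at most $aa'$. This product will fix the scale of belief.

## IV. Continuity of order embeddings

### A. Dimension as a property of the order

A finite set $T$ *splits* a set $X$ into classes, two points being in the same class when they lie in the futures of the same members of $T$. Order embeddings preserve the number of classes.

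To bound this number from above we use a standard fact [15, Section 6.1]:

$$r\text{ affine functions on }\mathbb R^e\text{ have }O(r^e)\text{ sign patterns, for fixed }e.\tag{4}$$

Sign patterns were used as an obstruction to representing orders by Alon and Scheinerman [2]. The next lemma supplies a matching lower bound.

*Lemma 2:* Let $y\in G$. For each $i\in\Theta$, let $V_i\subseteq G$ be an open set containing a point $x_i$ with $y\in\Phi_i(x_i)$. Let $P$ be an $e$-dimensional affine subspace through $y$, and let $X\subseteq P\cap G$ be dense in a neighbourhood of $y$ in $P$. Then, for every $k$, some set of at most $ek$ points of $\bigcup_iV_i$ splits $X$ into at least $(k+1)^e$ classes.

*Proof:* Shrink the sets $V_i$ and choose a neighbourhood $V$ of $y$ so that $\mu_B(y'/x')>0$ for $x'\in V_i$, $y'\in V$ and $B\ne\{i\}$. For such points, $x'\preceq y'$ iff $\lambda_{x'}(y')\ge(-1)^n$, where

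$$\lambda_{x'}(y')=\sum_{i\in C\in\mathcal N}(-1)^{|C|-1}\frac{y'(C)}{x'(C)}.$$

As $x'$ runs over $V_i$, the form $\lambda_{x'}$ runs over an open set $\Lambda_i$ in the space of linear forms in the variables $y'(C)$, $i\in C\in\mathcal N$. The members of $\Lambda_i$ with $\lambda(y)=(-1)^n$ form a non-empty open part of an affine hyperplane that misses the origin. They therefore span that space. Taken over all $i$, they span the dual of $\mathbb R^d$.

Choose among them $\lambda_1,\dots,\lambda_e$ forming a coordinate system on $P$. For $t$ near 1, the form $t\lambda_r$ lies in the same $\Lambda_i$ as $\lambda_r$. So the half-space $\{\lambda_r\ge(-1)^n/t\}$ agrees on $V$ with the future of a point of $V_i$. Taking $k$ values of $t$ sufficiently close to 1 for each $r$ gives a grid with $(k+1)^e$ open cells, each containing a point of $X\cap V$. ■

Any open neighbourhood of $y$ can serve as all the $V_i$, because $1$ lies in the closure of $\Phi_i(1)$.

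*Lemma 3:*

1. Let $U\subseteq G$ be open and $F:U\to G$ an order embedding. If $x\in U$ and $X$ is a dense subset of $\Phi_i(x)\cap U$, then $F(X)$ is not covered by finitely many affine subspaces of dimension at most $d-2$.
2. Let $F$ be an order embedding of a set $U\subseteq\mathcal B$ into $\mathcal B$. If $b\in U$ and $\langle b\rangle\cap U$ has non-empty interior, then $F(b)$ is non-dogmatic.

*Proof:* 1) By Lemma 2, $O(k)$ points of $U$ split $X$ into at least $(k+1)^{d-1}$ classes. Each future is given by $d$ affine inequalities. If $F(X)$ were so covered, (4) would allow only $O(k^{d-2})$ classes.

2) By Lemma 2, $O(k)$ points of $U$ split $\langle b\rangle\cap U$ into at least $(k+1)^d$ classes. If $F(b)$ were dogmatic, the image of this set would lie in the facet $\{m(\Theta)=0\}$ of $\mathcal B$. Conditional subspaces are given by boundedly many affine inequalities, so (4) would allow only $O(k^{d-1})$ classes. ■

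### B. Absence of jumps

Let $U\subseteq G$ be open and $F:U\to G$ an order embedding. Along each *orbit* $t\mapsto xg^t$ the coordinates of $F$ are non-decreasing. Hence the limits

$$F^\pm(x)=\lim_{t\downarrow0}F(xg^{\pm t})$$

exist in $G$, and $F^-(x)\preceq F(x)\preceq F^+(x)$.

The sets $\{z:xg^{-t}\ll z\ll xg^t\}$, $t>0$, form a neighbourhood basis at $x$. Monotonicity of the coordinates of $F$ then gives three facts:

- $F$ is continuous at $x$ iff $F^-(x)=F^+(x)$.
- Each orbit contains only countably many discontinuity points of $F$.
- $F(z)\to F^+(x)$ when $z\to x$ with $x\ll z$.

*Lemma 4:* Let $x\in U$. If the continuity points of $F$ are dense in $\Phi_i(x)\cap U$ for every $i\in\Theta$, then $F$ is continuous at $x$.

*Proof:* Put $p^\pm=F^\pm(x)$, and let $y\in\Phi_i(x)\cap U$ be a continuity point. For $t>0$ we have $xg^t\preceq yg^t$. We also have $xg^{-t}\not\preceq yg^{-2t}$, since otherwise $x\ll y$. Applying $F$ and letting $t\to0$, we find that $p^-\preceq p^+\preceq F(y)$ and that $p^-\ll F(y)$ fails. Thus $F(y)$ lies on the boundary of both $p^-S$ and $p^+S$.

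By Lemma 3(1) we can choose $y=y_i$ so that $F(y_i)$ lies on no two distinct hyperplanes of the finite family $\{H_A(p^+),H_A(p^-):A\in\mathcal N\}$. Then $F(y_i)\in\Phi_{A_i}(p^+)$ for some $A_i\in\mathcal N$, and $H_{A_i}(p^+)$ is also one of the hyperplanes of $p^-$. By (2),

$$p^+(C)=p^-(C)\quad\text{for all }C\supseteq A_i.\tag{5}$$

It remains to show that every singleton occurs among the sets $A_i$, for then (5) gives $p^+=p^-$.

Choose $\epsilon>0$ and open neighbourhoods $V_i\subseteq U$ of the points $y_i$, and put $X=\{x':x\ll x'\ll xg^\epsilon\}$. If these are small enough, then $X\subseteq U$, and $\mu_B(F(y')/F(x'))>0$ whenever $x'\in X$, $y'\in V_i$ and $B\ne A_i$. For such points,

$$x'\preceq y'\iff\mu_{A_i}\big(F(y')/F(x')\big)\ge0.\tag{6}$$

Take $0<t<\epsilon$ with $y_ig^t\in V_i$ for all $i$. Then $(xg^t)^{-1}\in\Phi_i((y_ig^t)^{-1})$. Apply Lemma 2 with $P=\mathbb R^d$ to the sets of inverses $X^{-1}$ and $V_i^{-1}$. It yields at most $dk$ points $y'\in\bigcup_iV_i$ for which the conditions $x'\preceq y'$ have at least $(k+1)^d$ truth patterns on $X$.

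For fixed $y'$, the expression in (6) is an affine function of the numbers $1/F(x')(C)$ with $A_i\subseteq C\in\mathcal N$. If some singleton were not among the $A_i$, at most $d-1$ of these numbers would be involved altogether. By (4) there would be only $O(k^{d-1})$ patterns, a contradiction. ■

The map $z\mapsto F(z^{-1})^{-1}$ is an order embedding of $U^{-1}$. So Lemma 4 also holds with $\Phi_i(x)$ replaced by the facet of the past,

$$\Phi_i^*(x)=\{z\in G:x\in\Phi_i(z)\}.$$

*Theorem 1:* Let $n\ge3$ and let $U\subseteq G$ be open. Every order embedding $F:U\to G$ is continuous.

*Proof:* Fix $x\in U$ and $i\in\Theta$. By Lemma 4 it suffices to show that the continuity points are dense in $\Phi_i(x)\cap U$.

Let $L$ be the union of the orbits of all points $z$ with $H_i(z)=H_i(x)$. At least two members of $\mathcal N$ contain $i$, so by (2) the set $L$ is a proper affine subspace in logarithmic coordinates. Choose a countable dense subset $D$ of $G$ disjoint from $L$. Let $Z$ be the set of discontinuity points of $F$ on the orbits through $D$. Then $Z$ is countable and disjoint from $L$.

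By (2), each hyperplane $H_j(z)$ with $z\in Z$ and $j\in\Theta$ differs from $H_i(x)$. Hence the points $y\in\Phi_i(x)\cap U$ lying on none of them are dense in $\Phi_i(x)\cap U$. We claim that $F$ is continuous at each such $y$.

Fix $j$ and $z\in\Phi_j^*(y)\cap U$. Let $O\subseteq U$ be any open neighbourhood of $z$ small enough that $\mu_B(y/z')>0$ for all $z'\in O$ and $B\ne\{j\}$. For small $t>0$, the orbit arc from $zg^{-t}$ to $zg^t$ lies in $O$. The function $z'\mapsto\mu_j(y/z')$ is positive at its first endpoint. It is negative at the second, since $zg^t\preceq y$ would give $z\ll y$.

The same is true of the corresponding arc through a point of $D$ close to $z$. That arc therefore meets $\Phi_j^*(y)\cap O$. By the choice of $y$ the meeting point is not in $Z$, so it is a continuity point.

Thus the continuity points are dense in $\Phi_j^*(y)\cap U$ for every $j$. The past version of Lemma 4 proves the claim. ■

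## V. Local rigidity

### A. Continuous accumulation of evidence

Write $x\le_wy$ if $w_A(x)\le w_A(y)$ for all $A\in\mathcal N$. Up to conventions this is the weight ordering of [9]. If $x\le_wy$, then $t\mapsto x(y/x)^t$, $0\le t\le1$, is a continuous $\preceq$-increasing path from $x$ to $y$. The converse is a version of a classical fact about infinitely divisible random sets [14].

*Lemma 5:* If $x_t$, $0\le t\le1$, is a continuous $\preceq$-increasing path in $G$, then $x_0\le_wx_1$.

*Proof:* For $t<t'$ close together, the function $\ell=\log(x_{t'}/x_t)$ takes values in $[0,1]$, so $|e^\ell-1-\ell|\le\ell^2$. For $A\in\mathcal N$ we have $\mu_A(e^\ell)\ge0$ and $\mu_A(1)=0$. Hence

$$w_A(x_{t'})-w_A(x_t)=\mu_A(\ell)\ge-\sum_C\ell(C)^2.$$

Sum this over a partition of $[0,1]$. For each $C$ the increments $\ell(C)$ are non-negative, have a fixed sum, and tend to zero uniformly with the mesh. So the sum of the right-hand sides tends to zero. ■

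### B. Classification of order embeddings

*Theorem 2:* Let $n\ge3$, let $U\subseteq G$ be non-empty, open and connected, and let $F:U\to G$ be an order embedding. Then there are $c\in G$ and a permutation $\sigma$ of $\Theta$ such that $F(x)=c\cdot\sigma x$ for all $x\in U$.

*Proof:* The pair $(c,\sigma)$ is determined by the values of $c\cdot\sigma x$ on any non-empty open set. Since $U$ is connected, it suffices to obtain the formula near an arbitrary $x_0\in U$.

The map $F$ is injective, and it is continuous by Theorem 1. By invariance of domain, a continuous injection of an open subset of $\mathbb R^d$ into $\mathbb R^d$ is a homeomorphism onto an open set [12, Theorem 2B.3]. Call a product of open intervals in weight coordinates a *box*. Choose boxes $R$ and $R'$ with $x_0\in R\subseteq U$ and $F(R)\subseteq R'\subseteq F(U)$. By Lemma 5, $F$ preserves $\le_w$ on $R$, and $F^{-1}$ preserves it on $R'$.

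*Step 1: $F$ acts on each weight separately.* Let $x$ and $y=xs_A(t)$ lie in $R$, with $t>0$. Then $F(x)\le_wF(y)$. If two weights increased strictly, there would be two $\le_w$-incomparable points between $F(x)$ and $F(y)$. Their preimages would lie $\le_w$-between $x$ and $y$, and so would be comparable points of $R$. This is impossible, so exactly one weight increases.

The admissible pairs $(x,t)$ form a connected set. By continuity, the index $\pi A$ of the increasing weight depends only on $A$. A weight whose index is outside the range of $\pi$ would be constant on the open set $F(R)$. So $\pi$ is a permutation of $\mathcal N$, and

$$w_{\pi A}(F(x))=f_A(w_A(x)),\qquad x\in R,\tag{7}$$

with each $f_A$ continuous and strictly increasing.

*Step 2: $\pi$ comes from a permutation of the frame.* Let $(A,B,C)$ be a meet triple. Let $x$ be near $x_0$, with weights $u,v,r$ at $A,B,C$. For small $\alpha,\beta,\gamma>0$ put $y=x\,s_A(\alpha)s_B(\beta)s_C(-\gamma)$. By (7),

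$$F(y)/F(x)=s_{\pi A}(\alpha')\,s_{\pi B}(\beta')\,s_{\pi C}(-\gamma'),$$

where

$$\alpha'=f_A(u+\alpha)-f_A(u),\quad \beta'=f_B(v+\beta)-f_B(v),\quad \gamma'=f_C(r)-f_C(r-\gamma)$$

are positive. Taking $\gamma\le\phi(\alpha,\beta)$ and applying Lemma 1 on both sides shows that $(\pi A,\pi B,\pi C)$ is a meet triple. So $\pi$ permutes the finite set of meet triples.

The sets of size $n-1$ are exactly the members of $\mathcal N$ that never occur in third place. Hence $\pi(\Theta\setminus\{i\})=\Theta\setminus\{\sigma i\}$ for a permutation $\sigma$. Every smaller $C\in\mathcal N$ belongs to a meet triple $(C\cup\{i\},C\cup\{j\},C)$. Downward induction on $|C|$ gives $\pi C=\sigma C$.

*Step 3: each $f_A$ is a translation.* In the setting of Step 2, Lemma 1 says that $\gamma\le\phi(\alpha,\beta)$ iff $\gamma'\le\phi(\alpha',\beta')$. By continuity the two thresholds correspond:

$$f_C(r)-f_C\big(r-\phi(\alpha,\beta)\big)=\phi\big(f_A(u+\alpha)-f_A(u),\ f_B(v+\beta)-f_B(v)\big).$$

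The left side does not involve $u$ or $v$, and the right side does not involve $r$. Also, $\phi$ is strictly increasing in each argument and takes all small positive values near the origin. So the small increments of $f_A,f_B,f_C$ depend only on the length of the step.

Being continuous, these functions are affine near the weights of $x_0$. Their slopes $\kappa_A,\kappa_B,\kappa_C$ are positive and satisfy

$$\kappa_C\,\phi(\alpha,\beta)=\phi(\kappa_A\alpha,\kappa_B\beta).$$

Now

$$\phi(\alpha,\beta)=\alpha\beta-\tfrac12\alpha^2\beta-\tfrac12\alpha\beta^2+\text{terms of degree at least }4.$$

Comparing coefficients gives $\kappa_C=\kappa_A\kappa_B=\kappa_A^2\kappa_B=\kappa_A\kappa_B^2$. All three slopes therefore equal 1.

Since $n\ge3$, every member of $\mathcal N$ occurs in some meet triple. Thus $w_{\sigma A}(F(x))-w_A(x)$ is constant near $x_0$ for every $A$, which is the required formula. ■

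In terms of belief functions, this is the result announced in the Introduction.

*Corollary 1:* Let $n\ge3$, and let $U\subseteq\mathcal B^\circ$ be non-empty, open and connected. A map $F:U\to\mathcal B$ is an order embedding iff there are a permutation $\sigma$ and non-dogmatic b.f.s $c_1,c_2$ such that

$$c_1\oplus F(b)=c_2\oplus\sigma b\qquad\text{for all }b\in U.$$

*Proof:* Let $F$ be an order embedding. By Lemma 3(2), $F(U)\subseteq S$, so Theorem 2 gives $F(x)=c\cdot\sigma x$. Take $c_1=g^t$ and $c_2=cg^t$, with $t>0$ so large that all weights of $c_2$ are positive. The converse holds because permutations and combinations with non-dogmatic b.f.s are order embeddings. ■

*Corollary 2:* If $n\ge3$, every order embedding of $S$ onto itself is induced by a permutation of $\Theta$.

*Proof:* On $S^\circ$, Theorem 2 gives $F(x)=c\cdot\sigma x$ and $F^{-1}(x)=c'\cdot\sigma'x$. Letting $x\to1$ shows that $c,c'\in S$, so both maps send $S^\circ$ into itself. Composing them and letting $x\to1$ gives $c\cdot\sigma c'=1$. Elements of $S$ have all coordinates at least 1, so $c=1$. Finally, every point of $S$ is the coordinatewise infimum of the part of its future lying in $S^\circ$. Hence $F=\sigma$ on all of $S$. ■

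## VI. Rigidity of the whole belief space

### A. Recovering the boundary from the interior

Dogmatic b.f.s lie outside $G$. We recover a dense set of them from their pasts, and then the rest from their futures.

*Lemma 6:* Let $n\ge3$, and let $F:\mathcal B\to\mathcal B$ be an order embedding that fixes $\mathcal B^\circ$ pointwise. Then $\langle F(b)\rangle=\langle b\rangle$ for all $b\in\mathcal B$.

*Proof:* Call $b$ *saturated* if every non-empty subset of a focal element is focal.

*Ratios of commonalities.* For $x\in S$ and any $b\in\mathcal B$, we have $x\preceq b$ iff $f=q_b/x$ has non-negative Möbius coefficients. When this holds, put

$$\rho_i(b,x)=\inf\{e^{-t}:t\ge0,\ xs_i(t)\preceq b\}.$$

Division by $s_i(t)$ changes only the coefficient $\mu_i(f)$, which it lowers by $(1-e^{-t})f(i)$. Moreover $0\le\mu_i(f)\le f(i)$. So $\rho_i(b,x)$ equals $1-\mu_i(f)/f(i)$ if $f(i)>0$, and it equals 0 otherwise. With the convention $0/0=0$,

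$$\rho_i(b,x)=x(i)\sum_{C\supsetneq\{i\}}(-1)^{|C|}\,\frac{q_b(C)}{q_b(i)}\,\frac1{x(C)}.$$

Now let $b$ be saturated. If $A$ is not focal, then $q_b$ vanishes on all supersets of $A$, so $\mu_A(q_b/x)=0$ for every $x$. If $A$ is focal, then $\mu_A(q_b/x)>0$ for $x$ near 1. Hence all $x\in S^\circ$ near 1 precede $b$.

Since $F$ fixes $S^\circ$, we have $\rho_i(F(b),x)=\rho_i(b,x)$ on this open set. The functions $1/x(C)$ are linearly independent there, so

$$\frac{q_{F(b)}(C)}{q_{F(b)}(i)}=\frac{q_b(C)}{q_b(i)}\qquad\text{for saturated }b\text{ and }C\supsetneq\{i\}.\tag{8}$$

*Cores.* Bayesian b.f.s are saturated, and by (8) their images are Bayesian. For Bayesian $p,p'$ we have $p\preceq p'$ iff $\mathcal C_{p'}\subseteq\mathcal C_p$. Hence $\mathcal C_p\mapsto\mathcal C_{F(p)}$ is a well-defined self-map of the non-empty subsets of $\Theta$, preserving inclusion in both directions. By finiteness it is bijective. So $F(b_i)=b_{\tau i}$ for a permutation $\tau$.

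For any $b$ we have $i\in\mathcal C_b$ iff $b\preceq b_i$. It follows that $\mathcal C_{F(b)}=\tau\mathcal C_b$. Apply this to a b.f. with focal elements $\{i\},\{j\},\{i,j\}$. By (8), $q_{F(b)}(\{i,j\})>0$, so $\tau\{i,j\}=\{i,j\}$. This holds for all pairs and $n\ge3$, so $\tau$ is the identity.

Thus $F$ preserves cores. Together with (8), this shows that on a saturated b.f. it only reweights the components. By Proposition 1, the conclusion holds for saturated b.f.s.

*Arbitrary belief functions.* If $b'$ is saturated, then

$$b\preceq b'\iff F(b)\preceq F(b')\iff F(b)\preceq b'.$$

So $\langle b\rangle$ and $\langle F(b)\rangle$ contain the same saturated b.f.s. Every conditional subspace $\langle b\rangle$ is the closure of its saturated members, because it is closed and the sums $b\oplus a$ with $a\in\mathcal B^\circ$ are saturated and dense in it. Hence $\langle F(b)\rangle=\langle b\rangle$. ■

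### B. The global theorem

*Theorem 3:* Let $n\ge3$, and let $F:\mathcal B\to\mathcal B$ be an order embedding.

1. There are a non-dogmatic b.f. $c$ and a permutation $\sigma$ such that $F(b)=c\oplus\sigma b$ for all $b\in\mathcal B^\circ$.
2. Suppose $F(b_\Theta)=c$, as is the case when $F$ is continuous at $b_\Theta$. Then $\langle F(b)\rangle=\langle c\oplus\sigma b\rangle$ for every $b$, and $F(b)=c\oplus\sigma b$ for every connected $b$.
3. Suppose every conditional subspace has the form $\langle F(b)\rangle$, as is the case when $F$ is onto. Then $F(b_\Theta)=c=b_\Theta$.

*Proof:* 1) By Lemma 3(2), $F(S)\subseteq S$. Theorem 2 gives $F(x)=c\cdot\sigma x$ on $S^\circ$, and letting $x\to1$ shows that $c\in S$.

2) Every $F(b)$ lies in $\langle F(b_\Theta)\rangle=\langle c\rangle$. So $F(b)=c\oplus\sigma F_0(b)$ for a unique map $F_0:\mathcal B\to\mathcal B$. This map is an order embedding fixing $\mathcal B^\circ$. Apply Lemma 6 and Proposition 1.

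3) For each $b$ choose $F'(b)$ with $\langle F(F'(b))\rangle=\langle b\rangle$. Then $F'$ is an order embedding, so $F'(S)\subseteq S$ by Lemma 3(2). By Proposition 1, $F\circ F'$ is the identity on $S$. Hence $F(S)=S$, and Corollary 2 applies. ■

*Corollary 3:* If $n\ge3$, the automorphisms of the family of conditional subspaces, ordered by inclusion, are exactly the $n!$ maps $\langle b\rangle\mapsto\langle\sigma b\rangle$.

*Proof:* Given an automorphism $\Psi$, choose $F(b)$ with $\langle F(b)\rangle=\Psi\langle b\rangle$. Apply parts 3 and 2 of Theorem 3. ■

So two connected b.f.s occupy the same position in this order, in the sense that an automorphism carries one future to the other, iff their masses agree up to relabelling. By Proposition 1, connectedness cannot be dropped.

### C. The role of the hypotheses

Section III-B shows that $n\ge3$ is needed. Three other hypotheses are needed as well.

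*Both directions of the order.* The map $b\mapsto b\oplus b$ preserves $\preceq$ in one direction. It doubles all weights, so it does not have the form in Corollary 1.

*The condition at the vacuous b.f.* Let $c\ne b_\Theta$ be non-dogmatic. Put $F(b_\Theta)=b_\Theta$, and $F(b)=c\oplus b$ otherwise. This is an order embedding for which the conclusion of Theorem 3(2) fails at $b_\Theta$.

*The size of the target frame.* Let $h$ be any order-preserving map from $\mathcal B^\circ$ to the non-dogmatic b.f.s on $\{0,1\}$, for instance a step function of one coordinate $x(C)$. Let $F(b)$ be the b.f. on $\Theta\times\{0,1\}$ giving mass $m_b(A)m_{h(b)}(B)$ to $A\times B$. Then $F$ preserves the order, and conditioning on $\Theta\times\{0\}$ shows that it also reflects it. Embeddings into larger frames can therefore be discontinuous.

## VII. Applications to Dempster's rule

### A. Automorphisms

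An *automorphism of Dempster's rule* is a bijection $F$ of $\mathcal B$ with $F(b\oplus b')=F(b)\oplus F(b')$, each side existing iff the other does. On a binary frame, raising all commonalities to a fixed positive power and renormalizing is one, and Daniel [6] gives the classification. On larger frames these changes of scale disappear.

*Theorem 4:* If $n\ge3$, every automorphism of Dempster's rule is induced by a permutation of $\Theta$.

*Proof:* An automorphism $F$ is a surjective order embedding. After composing it with a permutation, Theorem 3 and Proposition 1 let us assume that it fixes connected b.f.s and only reweights the components of the others.

Let $u$ be the uniform Bayesian b.f. Then $F(u)$ is Bayesian, has core $\Theta$, and is idempotent. So $F(u)=u$.

Any Bayesian $p$ equals $a\oplus u$, where $a$ is the b.f. with nested focal elements and $q_a(i)=m_p(i)/\max_jm_p(j)$. Since $a$ is connected, $F(p)=p$.

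For arbitrary $b$ it follows that $F(b)\oplus u=F(b\oplus u)=b\oplus u$. So $q_{F(b)}$ and $q_b$ are proportional on singletons. All components of $b$ are then reweighted by the same factor, and $F(b)=b$. ■

### B. A rule determined by its futures

Cuzzolin [5, Section 4.3] proposes comparing combination rules through their conditional subspaces. Within the following class of rules, that comparison identifies Dempster's rule.

*Theorem 5:* Let $n\ge3$, and let $\odot$ be a commutative, associative and cancellative operation on the set $S$ of non-dogmatic b.f.s. If

$$\{a\odot x:x\in S\}=\langle a\rangle\cap S\qquad\text{for every }a\in S,$$

then $\odot$ is Dempster's rule.

*Proof:* Fix $a\in S$. We have $x\preceq y$ iff $y=x\odot z$ for some $z\in S$. By associativity and cancellation, this holds iff $a\odot x\preceq a\odot y$. So $x\mapsto(a\odot x)/a$ is an order embedding of $S$ onto itself. By Corollary 2, $a\odot x=a\cdot\sigma_ax$ for some permutation $\sigma_a$.

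Commutativity gives $(\sigma_ax)/x=(\sigma_xa)/a$. For fixed $a$, the right side takes finitely many values. If $\sigma_a$ moved an element $i$, the left side would take infinitely many values on the points $x=s_i(t)$, $t>0$. Hence every $\sigma_a$ is the identity. ■

## VIII. Conclusions and perspectives

On a finite frame with at least three elements, the inclusion order of conditional subspaces determines the masses of every connected belief function up to relabelling. It also determines Dempster's rule among commutative, associative and cancellative operations on non-dogmatic belief functions. Two features of the futures account for this. Their flat facets in commonality coordinates force order embeddings to be continuous, and the bound (3) on retractable evidence fixes the numerical scale.

Two questions are left open. One is the classification of order embeddings into the belief space of a larger frame, where Section VI-C shows that new maps appear. The other is quantitative: how accurately can masses be recovered from finitely many statements of the form $b'\in\langle b\rangle$ or $b'\notin\langle b\rangle$?
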